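\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\DeclareMathOperator{\SW}{SW}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\vol}{vol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bfs}{\mathbf{s}}

\begin{document}

\title{\bf Tight Welfare Bounds for Truthful Ball Covering\\ in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $n$ agents has a private unit ball in $\R^d$, and a mechanism without money places a public unit ball so as to maximize the total overlap. We show that the optimal approximation ratio of randomized strategyproof mechanisms is $\Theta((\log n)^{6/7})$ in the plane and $\Theta(\log n)$ in every fixed dimension $d\ge3$. Both bounds follow from a general formula. If the utility at distance $r$ in some norm is of order $(1-r)_+^\beta$, where $\beta\ge1$, then the optimal ratio is of order $(\log n)^{\min\{1,\beta d/(\beta+d)\}}$, up to a factor of $\log\log n$ when $1/\beta+1/d=1$. The upper bounds are attained by universally strategyproof mechanisms, and the lower bounds hold under strategyproofness in expectation. For unit intervals, we also show that the two notions separate once the social cost must be approximated as well: universally strategyproof mechanisms then have welfare ratio $\Omega(\sqrt n)$, whereas strategyproofness in expectation allows $O(\sqrt{\log n})$.
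\end{abstract}

\medskip
\noindent\textbf{Keywords:} mechanism design without money; strategyproofness; social welfare; geometric covering; facility location

\section{Introduction}\label{sec:intro}
Deligkas et al.~\cite{deligkas} proposed truthful interval covering as a model of a public good with limited reach, within the framework of approximate mechanism design without money~\cite{procaccia}. Every agent privately holds a unit interval and benefits from its overlap with a public unit interval. Some applications of this model are naturally multi-dimensional. One of their examples is a wireless hotspot, which is placed in the plane and serves an agent to an extent that fades to zero with distance.

Previous work concerns the line and measures the length that is left \emph{uncovered}. For this social cost, the optimal deterministic ratio is $2-2/n$~\cite{deligkas}. Voudouris~\cite{voudouris} showed that the optimal ratio of lotteries over order statistics tends to $3/2$, proved a lower bound of $9/8$ for universally strategyproof mechanisms with four agents, and asked whether strategyproofness in expectation permits stronger guarantees. His worst-case profiles consist of one cluster and many isolated agents. On such profiles, a small cluster can be missed at almost no relative increase in cost, although nearly all of the attainable overlap is lost. In this paper, we study the total overlap itself, which is the social welfare, in every dimension.

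Our main result determines how well the welfare can be approximated when the utility at distance $r$, in any norm on $\R^d$, is within constant factors of $(1-r)_+^\beta$ for some $\beta\ge1$. Unless $1/\beta+1/d=1$, where a factor of $\log\log n$ remains, the optimal ratio of randomized mechanisms is
\[
\Theta\bigl((\log n)^{\gamma}\bigr),\qquad\text{where }\gamma=\min\Bigl\{1,\frac{\beta d}{\beta+d}\Bigr\}.
\]
For the truncated distance of any norm, the exponent is $d/(d+1)$; unit intervals are the case $d=1$. For the overlap of Euclidean balls, the exponent is $6/7$ in the plane and $1$ from dimension three on. We also show that $O(\log n)$ is achievable for translates of any convex body, and that this is tight for cubes of dimension at least four. Table~\ref{tab:results} collects these bounds.

Our mechanisms draw disjoint random districts, each with one candidate location, and serve the most populous district. The difficulty is that a district has to contain everybody who benefits from its candidate at all, and so it may win through agents who benefit very little. We overcome this by growing each district at random behind a slowly moving barrier. The matching lower bound disperses a cluster along a branching network, in steps so short that strategyproofness links each profile to the next.

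Finally, we return to unit intervals and require guarantees for both objectives. Every universally strategyproof mechanism with a finite social-cost ratio has welfare ratio at least $\lfloor\sqrt n\rfloor/2$. In contrast, strategyproofness in expectation allows social-cost ratio $3/2+\varepsilon$ together with welfare ratio $O(\sqrt{\log n}/\varepsilon)$.

Several ingredients have precedents. Dragging a cluster until it falls apart is the idea behind the deterministic lower bound in~\cite{deligkas}, and our exponentially weighted distribution is analogous to the one used for money burning~\cite{hartline}. The dyadic network and the threshold $1/\beta=1-1/d$ are known from branched transport~\cite{xia}. The moving barrier is in the spirit of~\cite{batson}, and the logarithmic upper bound uses standard percolation arguments~\cite{grimmett}. Our last result uses option sets~\cite{barbera} to prove a variant of the classical characterizations of median rules~\cite{moulin,border}, and offsets small incentives to lie by a strictly truthful component, as in~\cite{nissim}.

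\section{Model and district mechanisms}\label{sec:model}
A profile $\bfs=(s_1,\ldots,s_n)$ lists the private locations in $\R^d$ of $n\ge2$ agents. An outcome $y\in\R^d$ gives agent $i$ utility $K(s_i-y)$. The \emph{kernel} $K:\R^d\to[0,1]$ is a public Borel function that has bounded support and is at least some positive constant near the origin. We write
\[
\SW(y;\bfs)=\sum_{i=1}^nK(s_i-y),\qquad \OPT(\bfs)=\sup_y\SW(y;\bfs)\ge K(0)>0.
\]
Covering by translates of a convex body $P$ corresponds to $K(x)=\vol(P\cap(P+x))/\vol(P)$. A kernel has \emph{decay order} $\beta$ if, for some norm and some constants $c_1,c_2>0$,
\begin{equation}\label{eq:decay}
c_1(1-\|x\|)_+^\beta\le K(x)\le c_2(1-\|x\|)_+^\beta\qquad\text{for all }x\in\R^d.
\end{equation}

A randomized mechanism $M$ is \emph{strategyproof in expectation} if no agent can increase her expected utility by changing her own report, whatever the others report. It is \emph{universally strategyproof} if it is obtained by drawing a deterministic strategyproof mechanism independently of the reports. The second property implies the first. The \emph{welfare ratio} of $M$ is $\sup_{\bfs}\OPT(\bfs)/\E[\SW(M(\bfs);\bfs)]$. Asymptotic notation refers to $n\to\infty$, and hidden constants may depend on $K$, and hence on $d$.

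\begin{lemma}[Moving a group]\label{lem:move}
Let $M$ be strategyproof in expectation, and let $\bfs'$ be obtained from $\bfs$ by moving some agents to one common point $x$. Then $\E[K(x-M(\bfs'))]\ge\E[K(x-M(\bfs))]$.
\end{lemma}

\begin{proof}
Move the agents one at a time. If a move decreased the expectation, the moved agent would gain by reporting her old location when her true location is $x$.
\end{proof}

\paragraph{District mechanisms}
A \emph{district system} is a sequence of pairwise disjoint sets $\Omega_1,\Omega_2,\ldots\subseteq\R^d$ with \emph{candidates} $y_1,y_2,\ldots$, such that $K(x-y_j)>0$ implies $x\in\Omega_j$. The \emph{winner} is the first district that contains the maximum number of reports, and the outcome is its candidate.

This rule is strategyproof. An agent can benefit only from the candidate of the district that contains her. If that district loses, a misreport neither raises its count nor lowers any other count, and so it still loses. A \emph{district mechanism} draws the system independently of the reports, and is therefore universally strategyproof.

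\begin{lemma}[From votes to welfare]\label{lem:votes}
For a district mechanism $M$, let $p_i$ be the probability that agent $i$ lies in the winning district. Suppose that there are constants $c,C>0$ such that, for every profile,
\begin{equation}\label{eq:votes}
\sum_ip_i\ge c\cdot\OPT(\bfs)
\qquad\text{and}\qquad
\E[K(s_i-M(\bfs))]\ge\frac c\alpha\Bigl(p_i-\frac C{n^2}\Bigr)\quad\text{for all }i.
\end{equation}
Then $M$ has welfare ratio $O(\alpha)$.
\end{lemma}

\begin{proof}
The expected welfare is at least $(c/\alpha)(c\cdot\OPT(\bfs)-C/n)$, and $\OPT(\bfs)\ge K(0)$.
\end{proof}

Note that $\sum_ip_i$ is the expected number of agents in the most populous district.

\section{Upper bounds}\label{sec:upper}
Throughout this section, $T=\lceil2\log_2n\rceil$. We first consider a kernel of decay order $\beta\ge1$. Let $B(y,r)$ denote the open ball in the norm of~\eqref{eq:decay}, let $V=\vol B(0,1)$, and set
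\[
H=T^{d/(\beta+d)},\qquad L=T/H,\qquad \alpha=H^\beta=L^d=T^{\beta d/(\beta+d)}.
\]
We will grow a set for $T$ steps, adding one random point at a time. The set will keep radius $O(L)$, and every location at distance less than $1$ from it will get expected utility $\Omega(1/\alpha)$ from the next point.

\paragraph{The growth process}
A state consists of a \emph{barrier} $R$ and a set $Y\subseteq B(0,R)$. Define the \emph{gap} of a point, the \emph{neighborhood} of $Y$, and the \emph{pressure} on the barrier by
\begin{gather*}
g_R(z)=\min\{1,R-\|z\|\},\qquad N(Y,R)=\bigcup_{y\in Y}B\bigl(y,g_R(y)/2\bigr),\\
F(Y,R)=\int_{N(Y,R)\cap\{g_R<1\}}g_R(z)^{-d-1}\,dz.
\end{gather*}
The gap is non-decreasing in $R$ and $1$-Lipschitz in $z$. In particular,
\begin{equation}\label{eq:gap}
z\in B\bigl(y,g_R(y)/2\bigr)\quad\Longrightarrow\quad \|z-y\|<\tfrac12g_R(y)<g_R(z)<\tfrac32g_R(y),
\end{equation}
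and so $N(Y,R)\subseteq B(0,R)$. We start from $Y_0=\{y:\|y\|\le L\}$ and $R_0=L+2$. For $t=1,\ldots,T$:
\begin{itemize}
\item Draw $y_t$ from $N(Y_{t-1},R_{t-1})$ with density proportional to $g_{R_{t-1}}^{-d-\beta}$, and let $Y_t=Y_{t-1}\cup\{y_t\}$.
\item Let $R_t$ be the least $R\ge R_{t-1}$ such that $F(Y_t,R)\le H$.
\end{itemize}
The set $N(Y_t,R)$ is a union of $t+1$ balls whose radii are continuous in $R$. Thus, $F(Y_t,R)$ is continuous in $R$ by dominated convergence. It vanishes for large $R$, and so $R_t$ is well defined. The balls around the points of $Y_0$ contain only points of gap $1$, and never contribute to the pressure.

The key property is that each new point pushes the barrier by only $O(1/H)$ in an amortized sense, for every realization of the process.

\begin{lemma}[The barrier moves slowly]\label{lem:barrier}
For every $t\le T$, we have $R_t\le R_0+(2^d+1)Vt/H=O(L)$.
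\end{lemma}

\begin{proof}
Let $b_j=g_{R_{j-1}}(y_j)\in(0,1]$ be the gap of $y_j$ when it is drawn. On $\R^d\times(0,1)$, consider the measure $d\mu=h^{-d-1}\,dz\,dh$ and the truncated cones
\[
\Gamma_j=\{(z,h):\ b_j/2\le h<1,\ \|z-y_j\|<h\}.
\]
We first show that each cone adds little measure to the earlier ones. The part of $\Gamma_j$ with $h<b_j$ has measure $V\ln2$. If $b_j=1$, this is the whole cone. Otherwise, $y_j$ lies in $B(y_i,g_{R_{j-1}}(y_i)/2)$ for some $1\le i<j$. By~\eqref{eq:gap} and the monotonicity of the gap, $\|y_j-y_i\|<b_j$ and $b_i/2<b_j$. Hence, at any height $h\ge b_j$, the slice of $\Gamma_j\setminus\Gamma_i$ lies in $B(y_i,h+b_j)\setminus B(y_i,h)$, whose volume is at most $2^dVb_jh^{d-1}$. These slices have total measure at most $2^dV\int_{b_j}^\infty b_jh^{-2}\,dh=2^dV$. Therefore,
\begin{equation}\label{eq:cones}
\mu(\Gamma_1\cup\cdots\cup\Gamma_t)\le(2^d+1)Vt.
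\end{equation}

Now let $R\in[R_{j-1},R_j)$, so that $F(Y_j,R)>H$. Every point $z$ in the domain of this integral lies in $B(y_i,g_R(y_i)/2)$ for some $1\le i\le j$, and has $g_R(z)=R-\|z\|<1$. Since $g_R(y_i)\ge b_i$, it follows from~\eqref{eq:gap} that $(z,R-\|z\|)\in\Gamma_i$. The map $(z,R)\mapsto(z,R-\|z\|)$ is injective and preserves Lebesgue measure. Consequently,
\[
H(R_t-R_0)\le\sum_{j=1}^t\int_{R_{j-1}}^{R_j}F(Y_j,R)\,dR\le\mu(\Gamma_1\cup\cdots\cup\Gamma_t),
\]
and~\eqref{eq:cones} completes the proof.
\end{proof}

\begin{lemma}[The next point serves everybody]\label{lem:serve}
Fix the first $t<T$ steps of the process. For every $x\in Y_t+B(0,1)$, the conditional expectation of $K(x-y_{t+1})$ is $\Omega(1/\alpha)$, uniformly over $x$ and the history.
\end{lemma}

\begin{proof}
Write $g=g_{R_t}$ and $N=N(Y_t,R_t)$. If $y\in Y_t$ has $g(y)\le1/2$, then by~\eqref{eq:gap} its ball alone contributes at least $V(g(y)/2)^d(3g(y)/2)^{-d-1}=\Omega(1/g(y))$ to the pressure. Since the pressure is at most $H$, every point of $Y_t$ has gap $\Omega(1/H)$, and by~\eqref{eq:gap} so does every point of $N$. Splitting $N$ according to whether $g=1$, and using $\beta\ge1$ and Lemma~\ref{lem:barrier}, we bound the normalizing constant by
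\[
Z=\int_Ng^{-d-\beta}\le VR_t^d+O(H^{\beta-1})\cdot F(Y_t,R_t)=O(L^d+H^\beta)=O(\alpha).
\]

Choose $y\in Y_t$ with $\|x-y\|<1$, and let $\eta=g(y)/2$. Consider the points $z=y+\eta\theta$ with $\theta\in B(\frac34(x-y),\frac14)\subseteq B(0,1)$. They lie in $N$, satisfy $g(z)<3\eta$, and form a set of volume $V(\eta/4)^d$. Moreover,
\[
\|x-z\|\le(1-\eta)\|x-y\|+\eta\|x-y-\theta\|\le1-\eta/2.
\]
The expected utility is therefore at least
\[
V(\eta/4)^d\cdot\frac{(3\eta)^{-d-\beta}}{Z}\cdot c_1(\eta/2)^\beta=\Omega(1/Z).\qedhere
\]
\end{proof}

To obtain a mechanism, we stop the process at a geometric time. Once a district has grown enough to win, it then takes exactly one more step with constant probability.

\begin{theorem}[Growth mechanism]\label{thm:growth}
For every kernel of decay order $\beta\ge1$, there is a universally strategyproof mechanism with welfare ratio $O((\log n)^{\beta d/(\beta+d)})$.
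\end{theorem}

\begin{proof}
By Lemma~\ref{lem:barrier}, there is a constant $D$ such that $B(0,R_T+1)$ always lies in the cube of side $DL$ centered at the origin. Take a uniformly shifted grid of such cubes, enumerated in a fixed way. Independently in each cube, run the growth process with the center as origin, and independently draw $\tau=\min\{T,G\}$, where $\Pr[G=t]=2^{-t}$ for $t\ge1$. The district of the cube is $Y_\tau+B(0,1)$, and its candidate is $y_\tau$. This is a district system, and we verify~\eqref{eq:votes}.

Any fixed location $y$ lies in the set $Y_0$ of its cube with probability $V/D^d$. The district then contains $B(y,1)$, and hence at least $\SW(y;\bfs)$ agents. This gives the first inequality.

Next, fix an agent $i$, and condition on the shift and on all cubes other than hers. Let $\sigma$ be the first $t\in\{0,\ldots,T\}$ such that $Y_t+B(0,1)$ contains $s_i$ and would win against the other districts, with $\sigma=\infty$ if there is none. Both properties persist as the set grows. Hence, $i$ lies in the winner exactly when $\tau\ge\sigma$. Since $\tau$ and $\sigma$ are independent,
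\[
\Pr[\tau\ge\sigma]\le\sum_{t=0}^{T-1}2^{1-t}\Pr[\sigma=t]+2^{1-T}.
\]
If $\sigma=t<T$ and $\tau=t+1$, the outcome is $y_{t+1}$. The event $\sigma=t$ depends only on the first $t$ steps. By Lemma~\ref{lem:serve}, the expected utility of $i$ is therefore at least
\[
\frac c\alpha\sum_{t=0}^{T-1}2^{-t-1}\Pr[\sigma=t]\ge\frac c{4\alpha}\Bigl(\Pr[\tau\ge\sigma]-\frac2{n^2}\Bigr)
\]
for a constant $c>0$. Removing the conditioning gives the second inequality, and Lemma~\ref{lem:votes} applies.
\end{proof}

When $1/\beta+1/d<1$, the exponent above exceeds $1$. It is then better to control only the volume of the districts, which is possible for any kernel.

\begin{theorem}[Percolation mechanism]\label{thm:perc}
For every kernel, there is a universally strategyproof mechanism with welfare ratio $O(\log n)$.
\end{theorem}

\begin{proof}
Choose a norm such that $K$ vanishes outside $B(0,1)$. Fix a lattice fine enough that every $x\in\R^d$ has a lattice site $\ell(x)$ with $K(x-\ell(x))\ge c_0$, for a constant $c_0>0$. Call two sites adjacent if their distance is less than $2$, and let $D$ bound the number of sites in any ball of radius $2$. Open each site independently with probability $p=1/(2D^2)$.

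A connected set of $t$ sites can be traversed from any of its members by a walk of fewer than $2t$ steps. Thus, a given site lies in an open component with at least $t$ sites with probability at most $D^{2t}p^t=2^{-t}$. In particular, all components are finite almost surely. The district of a component is the union of the unit balls around its sites, and its candidate is one of these sites, chosen uniformly. The districts are disjoint. We order them by their first sites in a fixed enumeration of the lattice.

For any location $y$, the agents in $B(y,1)$ have at most $D$ different sites $\ell(s_i)$. One of these is shared by at least $\SW(y;\bfs)/D$ agents and is open with probability $p$. This gives the first inequality in~\eqref{eq:votes}.

Suppose that $i$ lies in the winning district and $\ell(s_i)$ is closed. This site is adjacent to the winning component. Opening it enlarges that component, possibly absorbing others, and leaves the remaining components unchanged. The enlarged component still wins. Conditioning on all other sites, we see that with probability at least $p\cdot p_i$ the site $\ell(s_i)$ is open and belongs to the winning component. Except with probability $2^{-T}\le n^{-2}$, the component of $\ell(s_i)$ has fewer than $T$ sites. The expected utility of $i$ is thus at least $(c_0/T)(p\cdot p_i-n^{-2})$, and Lemma~\ref{lem:votes} applies.
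\end{proof}

\section{Lower bounds}\label{sec:lower}
Our lower bound uses a single property of the kernel: a small move preserves a constant fraction of the utility, unless that utility is tiny. To include cubes, we prescribe only a projection of the move. A kernel is \emph{$(k,\beta)$-steerable} if there are a linear map $\Pi:\R^d\to\R^k$ and an integer $A\ge1$ such that every $w\in\R^k$ has preimages $z_1(w),\ldots,z_d(w)$ under $\Pi$, not necessarily distinct, with
\begin{equation}\label{eq:steer}
K(x)\le A\sum_{t=1}^dK\bigl(x+z_t(w)\bigr)+A\|w\|_\infty^\beta\qquad\text{for all }x\in\R^d.
\end{equation}
A kernel of decay order $\beta$ is $(d,\beta)$-steerable. Indeed, take $\Pi$ to be the identity, and combine~\eqref{eq:decay} with $(1-\|x\|)_+\le(1-\|x+w\|)_++\|w\|$.

\begin{theorem}[Lower bound for steerable kernels]\label{thm:lower}
Let $K$ be $(k,\beta)$-steerable, where $k,\beta\ge1$, and let $\lambda=1/k+1/\beta$. Every mechanism that is strategyproof in expectation has welfare ratio
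\[
\Omega\bigl((\log n)^{1/\lambda}\bigr)\ \text{ if }\lambda>1,\qquad
\Omega\Bigl(\frac{\log n}{\log\log n}\Bigr)\ \text{ if }\lambda=1,\qquad
\Omega(\log n)\ \text{ if }\lambda<1.
\]
\end{theorem}

\begin{proof}
Let $m=2^{k\ell}$ for an integer $\ell\ge1$. We construct a random profile whose expected optimum is $\Omega(m)$, and on which every such mechanism $M$ has expected welfare $O(1)$.

\medskip\noindent\emph{The tree.}
Identify a group of $m$ agents with the unit cubes of $Q=[0,2^\ell]^k$. Each node $v$ of our tree $\mathcal T$ is a pair $(Q_v,w_v)$ of a closed dyadic subcube of $Q$ and a point in it. The node holds the $m_v=\vol(Q_v)$ agents of $Q_v$. The root consists of $Q$ and its center. There are three kinds of nodes.
\begin{itemize}
\item If $w_v$ is not the center of $Q_v$, then $v$ is a \emph{moving node}. Its only child has the same cube, with the point moved straight toward the center by $\ell_\infty$-distance $m_v^{-1/\beta}$, or to the center if that is closer.
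\item If $w_v$ is the center and $m_v>1$, then $v$ is a \emph{splitting node}. Its children are the pairs $(Q',w_v)$, where $Q'$ ranges over the $2^k$ dyadic subcubes of $Q_v$ of half its side.
\item If $w_v$ is the center and $m_v=1$, then $v$ is a leaf.
\end{itemize}
A cube of volume $u$ occurs in at most $3u^\lambda$ nodes. Hence,
\begin{equation}\label{eq:size}
|\mathcal T|\le3m\sum_{j=0}^\ell2^{kj(\lambda-1)}=
\begin{cases}
O(m^\lambda),&\lambda>1,\\
O(m\log m),&\lambda=1,\\
O(m),&\lambda<1.
\end{cases}
\end{equation}

\medskip\noindent\emph{The random profile.}
A \emph{state} is a set $X$ of non-leaf nodes that is closed under taking ancestors, together with a label in $\{1,\ldots,d\}$ for each node of $X$. Its \emph{frontier} consists of the nodes outside $X$ whose proper ancestors all lie in $X$. The cubes of the frontier tile $Q$.

A state determines positions $x_v\in\R^d$ with $\Pi x_v=w_v$, as follows. The root has a fixed position. A child $v'$ of a node $v\in X$ with label $t$ has position $x_v+z_{v,t}$, where $z_{v,t}=z_t(w_{v'}-w_v)$ for a moving node and $z_{v,t}=0$ for a splitting node. The agents of each frontier node $v$ are placed at $x_v$.

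Draw a state with probability proportional to $(2A)^{|X|}$. The total weight is at most $J=(1+2Ad)^{|\mathcal T|}$. So, with probability at least $1/J$, the set $X$ is empty and all $m$ agents coincide.

Suppose that $n\ge mJ$. Take $J$ independent groups, whose cubes $Q$ are translated by integer vectors so as to be disjoint. Put the remaining agents at fixed locations whose projections lie in further disjoint unit cubes with integer corners. With probability at least $1-1/e$, some group is in the empty state. Thus,
\[
\E[\OPT(\bfs)]\ge(1-1/e)\,K(0)\,m.
\]

\medskip\noindent\emph{The welfare of the mechanism.}
Let $y=M(\bfs)$. For a node $v$ of any group, let $\mathcal F_v$ be the event that $v$ is in the frontier, and define
\[
a_v=\E\bigl[K(x_v-y)\,\mathbf 1_{\mathcal F_v}\bigr],\qquad
q_v=\Pr\bigl[\mathcal F_v\text{ and }K(x_v-y)>0\bigr].
\]
If $K(x-y)>0$, then $\Pi x$ is within a constant distance of $\Pi y$. Only a constant number $\kappa$ of cubes with integer corners and disjoint interiors can meet such a neighborhood. Therefore, $\sum_vq_v\le\kappa$, and the remaining agents contribute at most $\kappa$ to the welfare.

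Now fix a non-leaf node $v$, a child $v'$, and a joint state $\omega$ of all groups in which $v$ is in the frontier. For every $y$,
\begin{equation}\label{eq:step}
K(x_v-y)\le A\sum_{t=1}^dK(x_v+z_{v,t}-y)+\frac A{m_v}\,\mathbf 1[K(x_v-y)>0].
\end{equation}
This follows from~\eqref{eq:steer} for a moving node, and is trivial for a splitting node. Let $\omega^t$ be obtained by adding $v$ to $X$ with label $t$. This moves the agents of $v$ to the common point $x_{v'}=x_v+z_{v,t}$ and moves nobody else. By Lemma~\ref{lem:move}, the expectation of $K(x_v+z_{v,t}-y)$ given $\omega$ is at most the expectation of $K(x_{v'}-y)$ given $\omega^t$.

The node $v'$ is in the frontier of $\omega^t$, the map $(\omega,t)\mapsto\omega^t$ is injective, and $\Pr[\omega^t]=2A\Pr[\omega]$. Averaging~\eqref{eq:step} therefore gives
\[
a_v\le\frac12a_{v'}+\frac{A}{m_v}q_v.
\]
Multiply by $m_{v'}$ and sum over the children of $v$, whose sizes add up to $m_v$. We obtain
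\[
m_va_v\le\frac12\sum_{v'\text{ child of }v}m_{v'}a_{v'}+Aq_v.
\]
This also holds for a leaf, where $m_v=1$ and $a_v\le q_v$. Summing over all nodes yields $\sum_vm_va_v\le2A\kappa$. The expected welfare of $M$ is thus at most $(2A+1)\kappa$.

Consequently, the welfare ratio is $\Omega(m)$ whenever $n\ge mJ$. Since $\log(mJ)=O(|\mathcal T|)$, choosing the largest admissible $\ell$ and using~\eqref{eq:size} proves the theorem.
\end{proof}

\section{Optimal welfare ratios}\label{sec:optimal}
We now combine the bounds. In this section, the \emph{optimal ratio} may be taken either over universally strategyproof mechanisms or over mechanisms that are strategyproof in expectation. Every statement holds for both classes.

\begin{table}[t]
\centering
\caption{Optimal welfare ratios of randomized mechanisms in fixed dimension $d$.}
\label{tab:results}
\small
\begin{tabular}{@{}ll@{}}
\toprule
Utility & Optimal ratio\\
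\midrule
$1-\min\{1,\|s_i-y\|\}$, any norm & $\Theta((\log n)^{d/(d+1)})$\\
Overlap of discs, $d=2$ & $\Theta((\log n)^{6/7})$\\
Overlap of Euclidean balls, $d\ge3$ & $\Theta(\log n)$\\
Overlap of cubes, $d=3$ & $\Omega(\log n/\log\log n)$ and $O(\log n)$\\
Overlap of cubes, $d\ge4$ & $\Theta(\log n)$\\
Overlap of translates of any convex body & $\Omega((\log n)^{d/(d+1)})$ and $O(\log n)$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}[The welfare exponent]\label{thm:main}
For every kernel on $\R^d$ of decay order $\beta\ge1$, the optimal ratio is
\[
\Theta\bigl((\log n)^{\beta d/(\beta+d)}\bigr)\ \text{ if }\ \frac1\beta+\frac1d>1,
\qquad\text{and}\qquad
\Theta(\log n)\ \text{ if }\ \frac1\beta+\frac1d<1.
\]
If $1/\beta+1/d=1$, it is $\Omega(\log n/\log\log n)$ and $O(\log n)$.
\end{theorem}

\begin{proof}
Apply Theorems~\ref{thm:growth} and~\ref{thm:perc}, and Theorem~\ref{thm:lower} with $k=d$.
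\end{proof}

\begin{theorem}[Balls, cubes, and truncated distances]\label{thm:shapes}
The bounds in Table~\ref{tab:results} hold.
\end{theorem}

\begin{proof}
The first row is Theorem~\ref{thm:main} with $\beta=1$, and the $O(\log n)$ bounds follow from Theorem~\ref{thm:perc}. We consider the shapes in turn.
\begin{itemize}
\item \textbf{Balls.} Rescale to diameter $1$. Two balls whose centers are at distance $r<1$ have overlap proportional to $\int_r^1(1-u^2)^{(d-1)/2}\,du$. The decay order is therefore $\beta=(d+1)/2$. For $d=2$ we get $1/\beta+1/d=7/6$, and for $d\ge3$ we get $1/\beta+1/d\le5/6$. Theorem~\ref{thm:main} applies.

\item \textbf{Cubes.} Here $K(x)=\prod_j(1-|x_j|)_+$. Let $\Pi x=(x_1-x_d,\ldots,x_{d-1}-x_d)$, and let $z_t(w)$ be the preimage of $w$ whose $t$-th coordinate is zero, so that $\|z_t(w)\|_\infty\le2\|w\|_\infty$. Given $x$, let $t$ index the smallest factor of $K(x)$. If all other factors are at least $4\|w\|_\infty$, then $K(x+z_t(w))\ge2^{1-d}K(x)$. Otherwise, two factors are below $4\|w\|_\infty$, and $K(x)\le16\|w\|_\infty^2$. Hence, $K$ is $(d-1,2)$-steerable. Theorem~\ref{thm:lower} applies with $\lambda=1$ for $d=3$, and with $\lambda<1$ for $d\ge4$.

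\item \textbf{Convex bodies.} The symmetric difference of $P$ and $P+w$ has volume $O(\|w\|_\infty)$. So $K$ is Lipschitz, and hence $(d,1)$-steerable.\qedhere
\end{itemize}
\end{proof}

\section{Beyond universal strategyproofness}\label{sec:beyond}
So far, we have obtained the same bounds for the two notions of strategyproofness. This changes if the social cost must also be approximated. We consider unit intervals, for which $d=1$ and $K(x-y)=1-\delta(x,y)$, where $\delta(x,y)=\min\{1,|x-y|\}$ is a metric. The \emph{social cost} is $\sum_i\delta(s_i,y)$. The \emph{social-cost ratio} is the supremum of the expected social cost divided by the minimum one, over the profiles for which the latter is positive.

We first describe the deterministic mechanisms that are \emph{unanimous}, meaning that $f(x,\ldots,x)=x$ for all $x$.

\begin{lemma}[Eventual order statistics]\label{lem:order}
For every unanimous deterministic strategyproof mechanism $f$ for unit intervals, there are $R\in\R$ and a rank $r$ such that $f(\bfs)=s_r$ whenever $R\le s_1\le\cdots\le s_n$.
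\end{lemma}

\begin{proof}
We use two consequences of Lemma~\ref{lem:move}. First, moving agents to the outcome does not change it. Second, fix the reports outside a coalition, and call the set of outcomes that the coalition can induce its \emph{option set}. This set is closed, and if the whole coalition reports a point $x$ at distance less than $1$ from it, the outcome is an option nearest to $x$.

Let $g$ be a strategyproof two-agent rule that is unanimous on an interval $I$. A pair $(z,x)\in I^2$ is \emph{close} if $z<x<z+1$. Since each agent can copy the other, a close pair has $g(z,x)\in[z,x]$. Call it \emph{right} if $g(z,x)=x$, and \emph{left} if $g(z,x)=z$.

\begin{claim}\label{clm:right}
If $(z,x)$ is right, then so is every close pair $(z',x')$ with $x'\le x$.
\end{claim}

\begin{proof}
Suppose first that $z\le z'$. The option set of the second agent against $z$ contains $z$ and $x$. If it had a gap $(a,b)\subseteq[z,x]$, a report slightly below $b$ would give the outcome $b$, which is larger than both reports. Hence, $g(z,x')=x'$. The first agent at $z$ cannot gain by reporting $z'$, and so $g(z',x')=x'$. Thus, pairs nested in a right pair are right. Symmetrically, pairs nested in a left pair are left.

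Next, let $(z',x)$ be any close pair and $y=g(z',x)$. If $y<x$, then $(y,x)$ is left, and $(\max\{y,z\},x)$ is both left and right, which is impossible. So all close pairs ending at $x$ are right. By nesting and the same argument, so are all close pairs ending in $(x-1,x]$. Iterating proves the claim.
\end{proof}

For $2\le j\le n$, let $g_j(z,x)$ be the outcome of $f$ when agents $1,\ldots,j-1$ report $z$ and the others report $x$. This rule is strategyproof by Lemma~\ref{lem:move}. If a close pair $(z,x)$ is not left, then $(z,g_j(z,x))$ is right. By Claim~\ref{clm:right}, either all close pairs are right, or all close pairs with sufficiently large $z$ are left. Choose $I=[R,\infty)$ on which each $g_j$ is of a single type. If $j\ge3$ and $g_j$ is right, then so is $g_{j-1}$, by moving agent $j-1$ to the outcome. Hence, there is a rank $r$ such that
\begin{equation}\label{eq:local}
f(\bfs)=s_r\ \text{ for all sorted }\bfs\in I^n\text{ with at most two distinct values and }s_n-s_1<1.
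\end{equation}

We show by induction on $n$ that, for any strategyproof $f$ and any interval $I$, property~\eqref{eq:local} implies $f(\bfs)=s_r$ for all sorted $\bfs\in I^n$. The case $n=1$ is trivial. For $n\ge2$, we may assume that $r<n$, by reflecting the line and reversing the agents if necessary. Fix $s_n=x\in I$. It suffices to verify~\eqref{eq:local} for $f'=f(\cdot,x)$ on $I'=I\cap(-\infty,x]$.

The option set of agents $1,\ldots,n-1$ contains $x$. If it missed some $z_0\in I'$, let $w$ be its least element above $z_0$. For $z$ slightly below $w$, we would have $f'(z,\ldots,z)=w$, and so $f(z,\ldots,z,w)=w$. This contradicts $r<n$. Thus, $f'$ is unanimous on $I'$.

Now let $2\le j\le n-1$, and consider the two-agent rule induced by $f'$ on the coalitions $\{1,\ldots,j-1\}$ and $\{j,\ldots,n-1\}$. If $j\le r$, the close pairs ending at $x$ are right by~\eqref{eq:local}, and so all close pairs in $I'$ are right by Claim~\ref{clm:right}. If $j>r$, let $y\in[z,x']$ be the outcome of a close pair $(z,x')$. Moving agents $j,\ldots,n$ to $y$ preserves the outcome, and so~\eqref{eq:local} gives $y=z$. This completes the induction.
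\end{proof}

\begin{theorem}[Approximating both objectives]\label{thm:both}
For unit intervals, the following hold.
\begin{enumerate}
\item[(a)] Every universally strategyproof mechanism with a finite social-cost ratio has welfare ratio at least $\lfloor\sqrt n\rfloor/2$.
\item[(b)] For every $\varepsilon\in(0,1)$, some mechanism that is strategyproof in expectation has social-cost ratio at most $3/2+\varepsilon$ and welfare ratio $O(\sqrt{\log n}/\varepsilon)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $M$ have social-cost ratio $\rho<\infty$. At the profile $(x,\ldots,x,x+\eta)$ with $\eta>0$, an agent at $x$ has expected cost at most $\rho\eta$. By Lemma~\ref{lem:move}, the same bound holds at $(x,\ldots,x)$. Letting $\eta\to0$, we see that the deterministic mechanism $f$ drawn by $M$ is almost surely unanimous at all rational points. Since the option set of the coalition of all agents is closed, $f$ is then unanimous everywhere.

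Let $b=\lfloor\sqrt n\rfloor$, and take $b$ disjoint blocks of $b$ consecutive agents. As in the canonical profiles of~\cite{voudouris}, let $\bfs^j$ be a sorted profile in which the agents of block $j$ coincide and all other pairs of agents are at distance at least $2$. Its optimal welfare is at least $b$. Any fixed order statistic obtains welfare $b$ on at most one of these profiles, and welfare $1$ on the others. By Lemma~\ref{lem:order}, the total welfare of $f$ on the $b$ profiles, all translated by $u$, is thus at most $2b-1$ for all sufficiently large $u$. By bounded convergence, for some integer $u$ the expected total is below $2b$. One of the translated profiles then has expected welfare below $2$.

\medskip
(b) Let $\Delta=n^{-2}\sum_{i,j}\delta(s_i,s_j)\in[0,1]$. Random dictatorship, which outputs a uniformly chosen report, has expected social cost $n\Delta$. By the triangle inequality, this is at most twice the minimum. Consider the \emph{hybrid} mechanism that runs the mechanism of Theorem~\ref{thm:growth} with probability $\pi=\Delta/3$, and random dictatorship otherwise.

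Suppose that an agent at $x$ reports $z$, changing $\pi$ to $\pi'$. By the triangle inequality, $|\pi-\pi'|\le2\delta(x,z)/(3n)$. Let $u_1,u_2\in[0,1]$ be her expected utilities in the two components when she is truthful. The misreport does not increase the first, and decreases the second by exactly $\delta(x,z)/n$. Since $1-\pi'\ge2/3$, her new utility is at most
\[
\pi'u_1+(1-\pi')u_2-\frac{2\delta(x,z)}{3n}\le\pi u_1+(1-\pi)u_2.
\]
So the hybrid is strategyproof in expectation.

Its expected social cost is at most $n\Delta+\pi n=\frac43n\Delta$, which gives social-cost ratio at most $8/3$. If $\Delta\ge1/2$, it runs the growth mechanism with probability at least $1/6$. If $\Delta<1/2$, it runs random dictatorship, whose welfare is $n(1-\Delta)>n/2$, with probability at least $2/3$. In both cases, it obtains an $\Omega(1/\sqrt{\log n})$ fraction of the optimal welfare.

Finally, for every $n\ge2$ there is a universally strategyproof lottery over order statistics with social-cost ratio at most $3/2$~\cite[Theorems 2 and 3]{voudouris}. Running the hybrid with probability $\varepsilon/2$, and this lottery otherwise, gives both guarantees.
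\end{proof}

\section{Open questions}\label{sec:open}
The simplest shape for which we do not determine the exponent is the square, where the optimal ratio is $\Omega((\log n)^{2/3})$ and $O(\log n)$. Its overlap vanishes linearly along the sides of its support and quadratically at the corners, and so it has no decay order. It also remains to close the $\log\log n$ gaps for $1/\beta+1/d=1$ and for three-dimensional cubes, to treat decay orders below $1$, and to understand how the constants depend on $d$. Finally, we do not know whether the separation in Theorem~\ref{thm:both} extends to higher dimensions.

\end{document}
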